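# THE EFFECTIVE RANK OF U-STATISTICS OF STRONGLY MIXING RANDOM VARIABLES

Claude

*Autonomous unpublished manuscript*

**Abstract.** For dependent observations, the first nonvanishing term of Hoeffding's decomposition need not give the rate or the limit law of a U-statistic. We determine what happens instead for symmetric kernels in the Besov space $B_p^{s,\infty}(\mathbb R^m)$, $1\le p\le 2$, $s>m/p$, and stationary sequences with summable strong mixing coefficients $\alpha_j$. Either the U-statistic is nonrandom, or, after centring, it has a nondegenerate limit at a rate $n^{-r/2}$ with $r\in\{1,\dots,2m\}$. We find all values of $r$ compatible with a given first nonvanishing term. For time-ordered sums with nonsymmetric kernels in the same space, the dichotomy holds if $\sum_j j^{2m-2}\alpha_j<\infty$. It can fail if only $\alpha_j=O(j^{1-2m})$.

**2020 AMS Mathematics Subject Classification:** Primary: 60F05; Secondary: 60G10, 62E20.

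**Key words and phrases:** Besov space, coboundary, Hoeffding decomposition, strong mixing, U-process.

## 1. INTRODUCTION

This paper classifies the rates of convergence of U-statistics with Besov kernels under summable strong mixing. For i.i.d. observations the answer is classical. If the first nonvanishing term of Hoeffding's decomposition has order $k$, then the rate is $n^{-k/2}$ and the limit lies in the $k$th Wiener chaos (Rubin and Vitale [19]; see Arcones and Giné [1] for U-processes). Sancetta [20] studies U-processes indexed by Besov classes under strong mixing in order to reduce them to that same term. We ask whether this term really governs the limit, and what does when it fails to.

It can fail in simple cases. Let $X_i=\varepsilon_i-\varepsilon_{i-1}$, where the $\varepsilon_i$ are independent fair bits. The kernel $xyz$ has $k=3$. With $p_j=\sum_{i\le n}X_i^j$, its sum over distinct indices is $p_1^3-3p_1p_2+2p_3$. Here $p_1=p_3=\varepsilon_n-\varepsilon_0$ and $p_2/n\to1/2$. So the rate is $n^{-2}$ instead of $n^{-3/2}$, and the limit takes three values.

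We replace Hoeffding's decomposition by one with $2m$ random terms, where $m$ is the order of the kernel. The $r$th term either vanishes for every sample size or has a nondegenerate limit at rate $n^{-r/2}$. We call the index $r$ of the first nonvanishing term the effective rank. For $k\le2$ it satisfies $k\le r\le 2k$. For $k\ge3$ every value from $k$ to $2m$ occurs, and the U-statistic can even be identically zero. For time-ordered sums with nonsymmetric kernels, the list of possible rates is the same if $\sum_j j^{2m-2}\alpha_j<\infty$. Under slower polynomial mixing a continuum of rates appears.

For $m=1$ the dichotomy is the known one between a normal limit and a coboundary (Leonov [16]; for Gordin's $L_1$ argument see Esseen and Janson [10]). For $m\ge2$, limits at the scale $n^{-1/2}$ are given by Arcones and Yu [2], Dehling and Wendler [7] and Giraudo [11]. Canonical kernels are treated at the scale $n^{-m/2}$ by Borisov and Volodko [3] and, for $m=2$, by Denker and Gordin [8]. These limits may be constant. In [8], coboundary terms are shown to be negligible at Hoeffding's scale, whereas here they can be the main term.

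Closest to our question is Janson [13]. For finitely dependent sequences and nonsymmetric kernels, he gives criteria for the first order variance to vanish and discusses non-normal limits in degenerate cases. The i.i.d. nonsymmetric case is in [12, Chapter 11]. We know of no earlier classification under mixing. Several of these papers allow merely measurable kernels, and in that respect they are more general than ours.

As in [19] and [20], we write a symmetric U-statistic as a polynomial in partial sums. We then split these sums into an asymptotically Gaussian part and an exact coboundary. Ordered sums require a noncommutative martingale–coboundary factorization, modelled on Nagaev's eigenfunction method [17]. The delicate step is to make its martingale part square integrable under the stated mixing condition. Kelly and Melbourne [14] use martingale approximation for twice iterated sums, and the weights we give to drift and noise are familiar from random walks on nilpotent groups (Crépel and Raugi [5]).

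Section 2 gives the definitions, the results and an application. The proofs are in Section 3.

## 2. RATES AND LIMIT LAWS UNDER STRONG MIXING

The symbol $\lesssim$ denotes inequality up to a constant. The constant may depend on the fixed parameters and on the law of the observations, but not on $n$.

**2.1. U-processes and their ranks.** Let $(X_i)_{i\in\mathbb Z}$ be a strictly stationary real sequence with marginal law $\mathbf P$. Put $(x)_j=x(x-1)\cdots(x-j+1)$. For a symmetric $f:\mathbb R^m\to\mathbb R$ and $n\ge m$, let
$$\mathcal U_n(f)=\frac1{(n)_m}\sum f(X_{i_1},\dots,X_{i_m}),$$
where the sum is over distinct indices in $\{1,\dots,n\}$. With $\pi_jf(x_1,\dots,x_j)=(\delta_{x_1}-\mathbf P)\cdots(\delta_{x_j}-\mathbf P)\mathbf P^{m-j}f$, Hoeffding's decomposition is
$$\mathcal U_n(f)=\mathbf P^mf+\sum_{j=1}^m\binom mj\mathcal U_n(\pi_jf).\tag{2.1}$$
The *Hoeffding rank* $k(f)$ is the least $j\ge1$ such that $\pi_jf\neq0$ in $L_2(\mathbf P^j)$, and is $\infty$ if there is none.

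A sequence of statistics $(V_n)_{n\ge m}$ has *effective rank* $r<\infty$ if, for some constants $c_n$, the variables $n^{r/2}(V_n-c_n)$ converge in law to a nonconstant limit. It has effective rank $\infty$ if every $V_n$ is a.s. constant. By convergence of types, there is at most one effective rank. We write $r(f)$ for that of $\mathcal U_n(f)$.

**2.2. The kernels.** Throughout, $1\le p\le2$ and $s>m/p$. Let $\mathcal B=B_p^{s,\infty}(\mathbb R^m)$, with norm
$$\|f\|_{L_p}+\sup_{h\ne0}|h|^{-s}\|\triangle_h^{\lfloor s\rfloor+1}f\|_{L_p},\qquad \triangle_hf=f(\cdot+h)-f.$$
We always take the continuous version of $f\in\mathcal B$. Let $\mathfrak F$ be the set of symmetric functions in the unit ball of $\mathcal B$. If $X_0$ takes finitely many values, every kernel on its range extends to a $C_c^\infty$ function, so smoothness is no restriction.

**2.3. Dependence condition.** Put $\mathcal F_j=\sigma(X_i,i\le j)$ and $\mathcal F^j=\sigma(X_i,i\ge j)$. The strong mixing coefficients are
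$$\alpha_j=\sup\{|\mathbb P(A\cap B)-\mathbb P(A)\mathbb P(B)|:A\in\mathcal F_0,\ B\in\mathcal F^j\},\qquad j\ge1.$$
We set $\alpha_0=1$.

**2.4. Statement of the results.**

**THEOREM 2.1.** *Suppose that $\sum_j\alpha_j<\infty$. For symmetric $f\in\mathcal B$ there is a decomposition*
$$\mathcal U_n(f)=c_n(f)+\sum_{r=1}^{2m}\mathcal R_{n,r}(f),\tag{2.2}$$
*with all terms linear in $f$ and $c_n(f)$ nonrandom, that has the following properties.*

(i) *The processes $n^{r/2}\mathcal R_{n,r}$ converge jointly in law in $\ell^\infty(\mathfrak F)$ to*
$$Z_r(f)=q_r(f;G,W'-W).$$
*Here $G,W,W'$ are independent random elements of a Hilbert space, $G$ is centred Gaussian, $W$ and $W'$ have the same law, and $q_r$ is the polynomial defined in* (3.10).

(ii) *If $Z_r(f)$ is a.s. constant, then $\mathcal R_{n,r}(f)=0$ a.s. for every $n$. Hence $r(f)$ exists and belongs to $\{1,\dots,2m,\infty\}$. It is the index of the first random term of* (2.2) *that does not vanish identically.*

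(iii) *Let $1\le r\le2m$ and $\mathfrak F_r=\{f\in\mathfrak F:r(f)\ge r\}$. If $\sum_jj^{r-1}\alpha_j<\infty$, then*
$$\Big\|\sup_{f\in\mathfrak F_r}|\mathcal U_n(f)-\mathbb E\,\mathcal U_n(f)|\Big\|_2\lesssim n^{-r/2},$$
*and $n^r\operatorname{Var}\mathcal U_n(f)\to\operatorname{Var}Z_r(f)<\infty$ for each $f\in\mathfrak F_r$.*

The next result says exactly how much the Hoeffding rank reveals about the rate.

**THEOREM 2.2.** *Suppose that $\sum_j\alpha_j<\infty$, and let $f\in\mathcal B$ be symmetric with $k=k(f)\le m$. Then*
$$r(f)\in\begin{cases}\{k,\dots,2k\}&\text{if }k\le2,\\ \{k,\dots,2m\}\cup\{\infty\}&\text{if }k\ge3.\end{cases}$$
*Conversely, for each $m$ there is one finitely dependent, finite-valued sequence for which every such pair of ranks is attained by a $C_c^\infty$ kernel.*

For a kernel that need not be symmetric, consider the time-ordered statistic
$$\mathcal O_n(f)=\binom nm^{-1}\sum_{1\le i_1<\dots<i_m\le n}f(X_{i_1},\dots,X_{i_m}).$$

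**THEOREM 2.3.** *Suppose that $\sum_jj^{2m-2}\alpha_j<\infty$. For every $f\in\mathcal B$, the sequence $\mathcal O_n(f)$ has an effective rank in $\{1,\dots,2m,\infty\}$. If the rank is finite, the limit is the variable* (3.14). *This is a sum of multiple Wiener–Itô integrals of orders $0,\dots,m$ whose integrands depend on two i.i.d. random elements independent of the Brownian motion.*

**THEOREM 2.4.** *Let $m\ge1$ and $0<\nu\le2m-1$. There are a finite-valued stationary sequence with $\alpha_j=O(j^{-\nu})$ and a kernel $f\in C_c^\infty(\mathbb R^m)$ such that $b_n^{-1}\binom nm\mathcal O_n(f)$ converges to a nondegenerate symmetric stable law of index $(\nu+1)/m$. Here*
$$b_n=n^{m/(\nu+1)}\ \text{ if }\nu<2m-1,\qquad b_n=\sqrt{n\log n}\ \text{ if }\nu=2m-1.$$

REMARK 2.1. By Theorem 2.4, the hypothesis of Theorem 2.3 cannot be replaced by $\alpha_j=O(j^{1-2m})$. For $m\ge2$, the range $1<\nu<2m-1$ shows that symmetry is essential in Theorem 2.1. Finally, take $f$ from the case $m=\nu=1$. The kernels $\sum_lf(x_l)$ then show, for every order, that $\alpha_j=O(1/j)$ does not suffice in Theorem 2.1. For partial sums this last phenomenon is known; see [9].

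**2.5. Application: finite Markov chains.** For these chains one can read off from the transition matrix whether the classical rule is always correct.

**COROLLARY 2.1.** *Let $(X_i)$ be a stationary, irreducible and aperiodic Markov chain on a finite set, with transition matrix $M$. Then $r(f)=k(f)$ for all symmetric kernels of all orders if and only if $MM^{\mathsf T}$ is irreducible.*

The condition holds, for example, if the chain is reversible or if $M$ has a positive diagonal.

## 3. PROOFS

We work on $\mathbb R^{\mathbb Z}$ with the shift $T$ and write $\mathbb E_i=\mathbb E(\cdot\mid\mathcal F_i)$. A sequence $(V_i)$ is *adapted stationary* if $V_i=V_0\circ T^i$ and $V_0$ is $\mathcal F_0$-measurable. All Hilbert and Banach spaces in which random elements take values are separable, and tensor products are Hilbert tensor products.

We use the covariance inequality of Dehling and Philipp [6]. If $U$ and $V$ are bounded, Hilbert-valued, and measurable with respect to $\mathcal F_0$ and $\mathcal F^j$ respectively, then
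$$|\mathbb E\langle U,V-\mathbb EV\rangle|\lesssim\alpha_j\|U\|_\infty\|V\|_\infty.$$
Taking for $U$ the direction of $\mathbb E_0V-\mathbb EV$ gives
$$\mathbb E\|\mathbb E_0V-\mathbb EV\|\lesssim\alpha_j\|V\|_\infty.\tag{3.1}$$
Also, if $0\le y_l\le C$ and $q\ge1$, the mean value theorem applied to the partial sums gives
$$\Big(\sum_{l\ge1}y_l\Big)^q\le q\sum_{l\ge1}(Cl)^{q-1}y_l.\tag{3.2}$$

Smoothness enters only through the first lemma.

**LEMMA 3.1.** *There are a Hilbert space $H$, a bounded continuous map $\Phi:\mathbb R\to H$ and a bounded embedding $\mathcal B\subset H^{\otimes m}$ such that*
$$f(x_1,\dots,x_m)=\langle f,\Phi(x_1)\otimes\dots\otimes\Phi(x_m)\rangle.$$

*Proof of Lemma 3.1.* Choose $t$ with $1/2<t<1/2+s/m-1/p$. Let $H$ be the Sobolev space $H^t(\mathbb R)$, and let $\Phi(x)$ represent evaluation at $x$. By [21, Sections 2.3.2 and 2.7.1], $\mathcal B$ embeds in $H^{mt}(\mathbb R^m)$. The latter space embeds in $H^{\otimes m}$, because the Fourier weights satisfy $\prod_l(1+\omega_l^2)^t\le(1+|\omega|^2)^{mt}$. The formula follows by Fourier inversion. ∎

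The next lemma separates the two ends of the sample from its bulk.

**LEMMA 3.2.** *Suppose that $\alpha_j\to0$. Let $(V_i)$ be adapted stationary and let $\mathbf B_n\to\mathbf B$ in law, all with values in Banach spaces. Suppose that, for each fixed $l\ge0$, $\mathbf B_n$ differs by $o_{\mathbb P}(1)$ both from $\mathbf B_n\circ T^l$ and from some $\mathcal F_{n-l}$-measurable element. Then $(\mathbf B_n,V_0,V_n)\to(\mathbf B,V,V')$ in law, where the three limits are independent and $V,V'$ have the law of $V_0$.*

*Proof of Lemma 3.2.* The triple is tight, so it suffices to consider $\mathbb E[F(\mathbf B_n)\phi(V_0)\phi'(V_n)]$ for bounded Lipschitz $F,\phi,\phi'$. Replace $\phi'(V_n)$ by its conditional expectation given $X_{n-l},\dots,X_n$. The $L_1$ error does not depend on $n$ and tends to zero as $l\to\infty$. Replace $\mathbf B_n$ by an $\mathcal F_{n-2l}$-measurable approximation. Mixing then shows that the covariance of $F(\mathbf B_n)\phi(V_0)$ and $\phi'(V_n)$ tends to zero.

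By stationarity, $\mathbb E[F(\mathbf B_n)\phi(V_0)]=\mathbb E[F(\mathbf B_n)\phi(V_l)]+o(1)$ for each fixed $l$. Averaging over $l$ and using the ergodic theorem gives the limit $\mathbb EF(\mathbf B)\,\mathbb E\phi(V_0)$. ∎

Put $\mathbb H=\bigoplus_{l=1}^mH^{\otimes l}$ and write $z^{(l)}$ for the components of $z\in\mathbb H$. Define
$$\Phi_i=\Phi(X_i),\quad\mu=\mathbb E\Phi_0,\quad\xi_i=\Phi_i-\mu,\quad\Xi_i=(\xi_i,\xi_i^{\otimes2},\dots,\xi_i^{\otimes m}),$$
$$\theta=\mathbb E\,\Xi_0,\qquad Y_i=\Xi_i-\theta,\qquad S_n=Y_1+\dots+Y_n.$$
The $Y_i$ are bounded and $\theta^{(1)}=0$. Put also $\Lambda_i=\sum_{j\ge1}\|\mathbb E_iY_{i+j}\|$. By (3.1) and (3.2),
$$\mathbb E\Lambda_0^r\lesssim\sum_{j\ge1}j^{r-1}\alpha_j,\qquad r\ge1.\tag{3.3}$$

**LEMMA 3.3.** *Suppose that $\sum_j\alpha_j<\infty$. Then $S_n/\sqrt n$ converges in law to a centred Gaussian element $G$, whose support is a closed subspace $\mathbb K$. Write $S_n=A_n+D_n$ with $A_n\in\mathbb K$ and $D_n\in\mathbb K^\perp$. Then*
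$$D_n=W_n-W_0\quad\text{a.s.}$$
*for an adapted stationary sequence with $\|W_i\|\le\Lambda_i$.*

*Proof of Lemma 3.3.* By the scalar central limit theorem [18, Theorem 4.2], $\langle z,S_n\rangle/\sqrt n$ has a centred normal limit with variance $\lim_n\mathbb E\langle z,S_n\rangle^2/n$. For any orthogonal projection $\Pi$, the covariance inequality gives
$$n^{-1}\mathbb E\|\Pi S_n\|^2\lesssim\sum_{j\ge0}\min(\alpha_j,\mathbb E\|\Pi Y_0\|^2).$$
The right side tends to zero along projections of finite codimension that decrease to $0$. This proves the convergence in $\mathbb H$.

Now let $\Pi$ be the projection on $\mathbb K^\perp$, and put $W_i=-\sum_{j\ge1}\mathbb E_i\Pi Y_{i+j}$. Then $e_i=\Pi Y_i-W_i+W_{i-1}$ is a stationary sequence of integrable martingale differences in $\mathbb K^\perp$. For $z\in\mathbb K^\perp$ we have $\mathbb E\langle z,S_n\rangle^2=o(n)$. Burkholder's weak type inequality [4, Theorem 3.1] therefore gives
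$$\sup_{x>0}x\,\mathbb P\Big(\sum_{i=1}^n\langle z,e_i\rangle^2>x^2\Big)\le3\,\mathbb E\Big|\sum_{i=1}^n\langle z,e_i\rangle\Big|=o(\sqrt n).$$
So $n^{-1}\sum_{i=1}^n\min(\langle z,e_i\rangle^2,1)$ tends to zero in probability, and hence in mean. Its mean does not depend on $n$. Thus $e_i=0$ a.s. ∎

**LEMMA 3.4.** *If $r\ge1$ is an integer and $\sum_jj^{r-1}\alpha_j<\infty$, then the variables $\|S_n/\sqrt n\|^{2r}$ are uniformly integrable.*

*Proof of Lemma 3.4.* We adapt a telescoping argument of Rio [18]. Let $\|Y_i\|\le C$ with $C\ge1$. For $K\ge0$ put $F(x)=(\|x\|-K\sqrt n)_+^{2r}$. Uniformly in $K$, $n$ and $\|y\|\le C$,
$$\|\nabla F(x+y)-\nabla F(x)\|\lesssim\omega(x):=(\|x\|+C)^{2r-2}\,\mathbf 1\{\|x\|+C>K\sqrt n\}.$$
Taylor's formula and summation by parts give, for $l\le n$,
$$F(S_l)=\sum_{i=1}^l\big[\langle\nabla F(S_i)-\nabla F(S_{i-1}),S_l-S_i\rangle+O(\omega(S_{i-1}))\big].$$
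Conditioning the $i$th term on $\mathcal F_i$, we obtain
$$\mathbb EF(S_l)\lesssim\sum_{i=1}^n\mathbb E[\omega(S_{i-1})(1+\Lambda_i)].\tag{3.4}$$

Let $N_n=\max_{l\le n}\big\|\,\|S_l\|+C\big\|_{2r}$. For $K=0$, Hölder's inequality and (3.3) turn (3.4) into $N_n^{2r}\lesssim nN_n^{2r-2}$. Hence $N_n\lesssim\sqrt n$. For $K>0$, the event in $\omega(S_{i-1})$ thus has probability at most $C'K^{-2}$. A second use of Hölder's inequality in (3.4) gives
$$\mathbb E(\|S_n\|/\sqrt n-K)_+^{2r}\lesssim\sup_{\mathbb P(E)\le C'K^{-2}}\|(1+\Lambda_0)\mathbf 1_E\|_r.$$
The right side tends to zero as $K\to\infty$. ∎

For ordered sums we use the algebra $\mathbb T=\mathbb R\oplus\mathbb H$. Its product, written as juxtaposition, is the tensor product with components of degree above $m$ discarded. Multiplication extends to a bounded linear map $\mathbb T\otimes\mathbb T\to\mathbb T$. Any product of $m+1$ elements of $\mathbb H$ vanishes, so the inverse and the logarithm are polynomials on $1+\mathbb H$.

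**LEMMA 3.5.** *Suppose that $\sum_jj^{2m-2}\alpha_j<\infty$. There are a constant $c\in1+\mathbb H$ and adapted stationary sequences $h_i\in1+\mathbb H$ and $d_i\in\mathbb H$ such that*
$$1+\Phi_i=h_{i-1}(c+d_i)h_i^{-1},\qquad\mathbb E\|d_i\|^2<\infty,\qquad\mathbb E_{i-1}d_i=0.$$

*Proof of Lemma 3.5. Construction.* We first choose $h$ and $c$ so that
$$e_i:=(1+\Phi_i)h_i-h_{i-1}c=h_i-h_{i-1}+\eta_i$$
is an integrable martingale difference. With $h_i^{(0)}=1$, the components of $\eta_i$ are
$$\eta_i^{(j)}=\Phi_i\otimes h_i^{(j-1)}-c^{(j)}-\sum_{l=1}^{j-1}h_{i-1}^{(l)}\otimes c^{(j-l)}.\tag{3.5}$$
Define recursively, for $j=1,\dots,m$,
$$c^{(j)}=\mathbb E[\Phi_1\otimes h_1^{(j-1)}],\qquad h_0^{(j)}=\sum_{i\ge1}\mathbb E_0\eta_i^{(j)}.$$
If these series converge in $L_1$, then $\mathbb E_0e_1=0$.

Let $\mathcal D_j$ be the class of Hilbert-valued variables $V=\sum_{\mathbf l\in\mathbb N_0^j}\mathbb E_0\zeta_{\mathbf l}$, where the $\zeta_{\mathbf l}$ are centred, uniformly bounded, $\mathcal F^1$-measurable, and satisfy $\mathbb E\|\mathbb E_0\zeta_{\mathbf l}\|\lesssim\alpha_{\max\mathbf l}$. List the tuples in order of increasing maximum. Then (3.2) gives
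$$\mathbb E\Big(\sum_{\mathbf l}\|\mathbb E_0\zeta_{\mathbf l}\|\Big)^q\lesssim\sum_{L\ge0}(L+1)^{jq-1}\alpha_L.$$
So, for $j\le m$, the series converges absolutely in $L_1$ and $\mathcal D_j\subset L_{(2m-1)/j}$.

By (3.1), $h_0^{(1)}\in\mathcal D_1$. Let $V\in\mathcal D_{j-1}$. Consider $\zeta_{\mathbf l}\circ T^i$ for $i\ge0$, and the centred version of $\Phi_i\otimes(\zeta_{\mathbf l}\circ T^i)$ for $i\ge1$. Their conditional expectations given $\mathcal F_0$ have $L_1$ norm $\lesssim\alpha_i$, by (3.1). Conditioning first on $\mathcal F_i$ shows that the norm is also $\lesssim\alpha_{\max\mathbf l}$. Hence both
$$\sum_{i\ge0}\mathbb E_0(V\circ T^i)\qquad\text{and}\qquad\sum_{i\ge1}(\mathbb E_0-\mathbb E)[\Phi_i\otimes(V\circ T^i)]$$
belong to $\mathcal D_j$. Since $\mathcal D_{j-1}\subset\mathcal D_j$, induction in (3.5) gives $h_0^{(j)}\in\mathcal D_j$. Consequently,
$$\lambda:=1+\sum_{j=1}^m\big(\|h_0^{(j)}\|^{1/j}+\|h_1^{(j)}\|^{1/j}\big)\in L_{2m-1},\qquad\|\eta_1^{(j)}\|\lesssim\lambda^{j-1}.\tag{3.6}$$
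The factorization holds with $d_i=h_{i-1}^{-1}e_i$.

*Square integrability.* The direct bound $\|d_1\|\lesssim\lambda^m$ would require $\lambda\in L_{2m}$. We gain the missing power by using stationarity at each scale.

Fix a $C^2$ function $\chi$ that vanishes on $[0,1]$ and has $\chi''>0$ and $\chi'\le1$ on $(1,\infty)$. The function $\Psi(x)=\chi(\|x\|)$ is convex and 1-Lipschitz on $\mathbb H$. Put
$$\Omega(x,y)=\Psi(x+y)-\Psi(x)-\langle\nabla\Psi(x),y\rangle\ge0.$$
We claim that
$$\Omega(x,y)\gtrsim\|y\|^2\qquad\text{if }20\le\|x\|+\|y\|\le20\cdot2^m.\tag{3.7}$$
Indeed, the Hessian of $\Psi$ is bounded below by a positive constant on $\{2\le\|z\|\le20\cdot2^m\}$. The set of $t\in[0,1]$ with $\|x+ty\|<2$ is empty if $\|y\|\le8$, and has length at most $1/2$ otherwise. Taylor's formula with integral remainder gives (3.7).

For $L\in\{1,2,4,\dots\}$, let $\varrho_L$ be the automorphism of $\mathbb T$ that multiplies the component of degree $j$ by $L^{-j}$. Put $x_i=\varrho_L(h_i-1)$, $y=\varrho_Le_1$ and $\Omega_L=\Omega(x_0,y)$. We have $x_0+y=x_1+\varrho_L\eta_1$ and $\mathbb E_0y=0$. Since $x_0$ and $x_1$ are integrable and have the same law,
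$$\mathbb E\,\Omega_L=\mathbb E[\Psi(x_1+\varrho_L\eta_1)-\Psi(x_1)].$$
By (3.6), there is a constant $C$ such that both arguments of $\Psi$ lie in the unit ball when $L>C\lambda$. When $L\le C\lambda$, the difference is at most $\|\varrho_L\eta_1\|\lesssim\lambda^{m-1}L^{-m}$. Thus
$$\sum_LL^{2m}\,\mathbb E\,\Omega_L\lesssim\mathbb E\Big[\lambda^{m-1}\sum_{L\le C\lambda}L^m\Big]\lesssim\mathbb E\lambda^{2m-1}<\infty.$$

At each sample point, take the least $L$ with $\|x_0\|+\|y\|\le20\cdot2^m$. For this $L$,
$$\|d_1\|\le L^m\|\varrho_Ld_1\|=L^m\|(1+x_0)^{-1}y\|\lesssim L^m\|y\|.$$
If $L=1$, this is bounded by a constant. If $L>1$, minimality gives $\|x_0\|+\|y\|>20$, so (3.7) applies. In both cases $\|d_1\|^2\lesssim1+\sum_LL^{2m}\Omega_L$, which is integrable. Finally, $\mathbb E_0d_1=h_0^{-1}\mathbb E_0e_1=0$. ∎

We turn to the theorems.

*Proof of Theorem 2.1.* Define $f_j\in H^{\otimes j}$ by $\langle f_j,z\rangle=\langle f,z\otimes\mu^{\otimes(m-j)}\rangle$. Then $\pi_jf(X_{i_1},\dots,X_{i_j})=\langle f_j,\xi_{i_1}\otimes\dots\otimes\xi_{i_j}\rangle$. Möbius inversion over the partitions $\sigma$ of $\{1,\dots,j\}$ gives $(n)_j\,\mathcal U_n(\pi_jf)=Q_j(n\theta+S_n)$, where
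$$Q_j(z)=\sum_\sigma\Big(\prod_{I\in\sigma}(-1)^{|I|-1}(|I|-1)!\Big)\Big\langle f_j,\bigotimes_{I\in\sigma}z^{(|I|)}\Big\rangle.\tag{3.8}$$
For $a,b\in\mathbb H$ and $\tau\ge\sqrt m$, put
$$F_\tau(a,b)=\sum_{j=1}^m\binom mj\frac{Q_j(\tau^2\theta+\tau a+b)-Q_j(\tau^2\theta)}{(\tau^2)_j}.\tag{3.9}$$
The product $(\tau^2)_mF_\tau$ is a polynomial in $\tau$. A term of degree $u$ in $a$ and $v$ in $b$ carries a power $\tau^{u+2w}$, where $u+v\ge1$ and $u+v+w\le m$. We may therefore define $q_r$ by
$$(\tau^2)_mF_\tau(a,b)=\sum_{r=1}^{2m}\tau^{2m-r}q_r(f;a,b).\tag{3.10}$$
Every term of $q_r$ has $1\le u+2v\le r$. By (2.1), the decomposition (2.2) holds with
$$c_n(f)=\mathbf P^mf+\sum_{j=1}^m\binom mj\frac{Q_j(n\theta)}{(n)_j},\qquad\mathcal R_{n,r}(f)=\frac{n^{m-r/2}}{(n)_m}\,q_r\Big(f;\frac{A_n}{\sqrt n},D_n\Big).$$

(i) By Lemmata 3.2 and 3.3, $(A_n/\sqrt n,D_n)\to(G,W'-W)$ in law. Each $q_r(f;a,b)$ is the inner product of $f$ with a continuous $H^{\otimes m}$-valued polynomial in $(a,b)$. As $\mathfrak F$ is bounded in $H^{\otimes m}$, the continuous mapping theorem applies.

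(ii) Let $\Sigma$ be the support of $W_0$, and let $\Delta$ be the closure of $\Sigma-\Sigma$. By independence, the support of $(G,W'-W)$ is $\mathbb K\times\Delta$. If $Z_r(f)$ is constant, then $q_r(f;\cdot,\cdot)$ is constant on this set, by continuity. The constant is $q_r(f;0,0)=0$. Outside a null set that does not depend on $f$, we have $(A_n/\sqrt n,D_n)\in\mathbb K\times\Delta$ for all $n\ge1$. Hence $\mathcal R_{n,r}(f)=0$. The assertions about $r(f)$ now follow from (i).

(iii) Put $\lambda_n=1+\|A_n\|/\sqrt n+\|D_n\|^{1/2}$. The bound on $u+2v$ gives $\sup_{\mathfrak F}|\mathcal R_{n,l}|\lesssim(\lambda_n/\sqrt n)^l$. Also $\lambda_n\lesssim\sqrt n$, because the $Y_i$ are bounded. By (ii),
$$\sup_{f\in\mathfrak F_r}n^{r/2}|\mathcal U_n(f)-c_n(f)|\lesssim\lambda_n^r\quad\text{a.s.}$$
By (3.3) and Lemmata 3.3 and 3.4, the variables $\lambda_n^{2r}$ are uniformly integrable. This gives the maximal inequality and, together with (i), the convergence of the variances. ∎

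*Proof of Theorem 2.2. The restrictions.* Expand (3.8) at $z=\tau^2\theta+\tau a+b$. A block $I$ contributes at most $\tau^{|I|}$; for singletons this uses $\theta^{(1)}=0$. A block in which $b$ is chosen contributes $\tau^0$. So the part of degree $v$ in $b$ of the $j$th summand of (3.9) is $O(\tau^{-j-v})$.

The same count gives $\mathcal U_n(\pi_jf)=O_{\mathbb P}(n^{-j/2})$. For $j<k$, the continuous function $\pi_jf$ vanishes on $(\operatorname{supp}\mathbf P)^j$, so $\mathcal U_n(\pi_jf)=0$ a.s. Thus $r(f)\ge k$.

If $r(f)>l$, then (3.10) gives $F_\tau(a,b)=O(\tau^{-l-1})$ for all $a\in\mathbb K$ and $b\in\Delta$. Suppose first that $r(f)>2$. We have
$$F_\tau(a,0)=m\tau^{-1}\langle f_1,a^{(1)}\rangle+O(\tau^{-2}),\qquad F_\tau(0,b)=m\tau^{-2}\langle f_1,b^{(1)}\rangle+O(\tau^{-3}).$$
Both inner products must vanish. Since $S_1\in\mathbb K+\Delta$ a.s., we get $\pi_1f(X_1)=0$ a.s. Hence $k\ne1$.

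Suppose next that $m\ge2$ and $r(f)>4$. The first summand of (3.9) vanishes on $\mathbb K\times\Delta$, as just shown. With $\kappa=\binom m2$,
$$\begin{aligned}F_\tau(a,0)&=\kappa\tau^{-2}\langle f_2,a^{(1)}\otimes a^{(1)}\rangle+O(\tau^{-3}),\\F_\tau(a,b)-F_\tau(a,0)&=2\kappa\tau^{-3}\langle f_2,a^{(1)}\otimes b^{(1)}\rangle+O(\tau^{-4}),\\F_\tau(0,b)+F_\tau(0,-b)&=2\kappa\tau^{-4}\langle f_2,b^{(1)}\otimes b^{(1)}\rangle+O(\tau^{-5}).\end{aligned}$$
Since $\Delta=-\Delta$, all three left sides are $O(\tau^{-5})$. So the three inner products vanish, and
$$\sum_{i,j=1}^n\pi_2f(X_i,X_j)=\langle f_2,S_n^{(1)}\otimes S_n^{(1)}\rangle=0\quad\text{a.s. for all }n\ge1.$$
By stationarity this holds over every interval of indices. Inclusion–exclusion over $[1,n]$, $[2,n]$, $[1,n-1]$ and $[2,n-1]$ gives $\pi_2f(X_1,X_n)=0$ a.s. The law of $(X_1,X_n)$ tends to $\mathbf P^2$, and $\pi_2f$ is bounded and continuous. Hence $\pi_2f=0$ in $L_2(\mathbf P^2)$, and $k\ne2$.

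*The examples.* Let $(\varepsilon_i)$ be independent fair bits. Whenever $\varepsilon_i=1$ and the preceding $2m$ bits are zero, write the word $1,2,\dots,2m$ at the times $i,\dots,i+2m-1$. These words do not overlap. Fill each remaining time with $-1$ or $-2$ by an independent fair coin. The resulting sequence $(X_i)$ is stationary and finitely dependent.

Put $\psi=\mathbf 1_{\{-1\}}-\mathbf 1_{\{-2\}}$. Let $\phi_1,\dots,\phi_v$ be nonzero centred functions with disjoint supports in $\{1,\dots,2m\}$. Let $u\ge0$ and $1\le j=u+v\le m$. Take for $f$ the symmetrization, in $m$ variables, of
$$\psi(x_1)\cdots\psi(x_u)\,\phi_1(x_{u+1})\cdots\phi_v(x_j).$$
Then $k(f)=j$. Because the supports are disjoint,
$$(n)_j\,\mathcal U_n(f)=E_{n,u}\prod_{l=1}^v\sum_{i=1}^n\phi_l(X_i),\tag{3.11}$$
where $E_{n,u}$ is the sum of $\psi(X_{i_1})\cdots\psi(X_{i_u})$ over distinct indices, and $E_{n,0}=1$. By Möbius inversion, $n^{-u/2}E_{n,u}$ equals, up to $o_{\mathbb P}(1)$, a fixed monic polynomial of degree $u$ in $n^{-1/2}\sum_i\psi(X_i)$. This last variable has a nondegenerate normal limit, since the $\psi(X_i)$ are uncorrelated.

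First choose $\phi_l=\mathbf 1_{\{l\}}-\mathbf 1_{\{2m+1-l\}}$. Then $\sum_{i=1}^n\phi_l(X_i)=g_l(X_n)-g_l(X_0)$, where $g_l=\mathbf 1_{\{l,\dots,2m-l\}}$. For $v\ge1$, the product in (3.11) is $1$ if $X_0<0$ and $X_n=m$, and is $0$ if $X_0=X_n$. By Lemma 3.2, $n^{(u+2v)/2}\mathcal U_n(f)$ has a nonconstant limit. This realizes Hoeffding rank $j$ with every effective rank in $\{j,\dots,2j\}$.

Now let $k\ge3$. Choose $u=k-3$, $v=3$ and $\phi_l=\mathbf 1_{\{2l-1\}}-\mathbf 1_{\{2l\}}$. Then
$$\sum_{i=1}^n\phi_l(X_i)=\mathbf 1\{X_n=2l-1\}-\mathbf 1\{X_0=2l-1\}.$$
The sample has only two ends, so one of these three sums is zero. Thus $\mathcal U_n(f)=0$ for all $n$, which realizes the pair $(k,\infty)$. For $2k<r\le2m$, add to this kernel one with Hoeffding rank $\lceil r/2\rceil>k$ and effective rank $r$. The sum realizes $(k,r)$. ∎

*Proof of Theorem 2.3. Expansion.* Regard $f$ as an element of the top component of $\mathbb T$. By Lemma 3.5,
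$$\binom nm\mathcal O_n(f)=\langle f,(1+\Phi_1)\cdots(1+\Phi_n)\rangle=\langle f,h_0(c+d_1)\cdots(c+d_n)h_n^{-1}\rangle.$$
The middle product is the sum of $c^{g_0}d_{i_1}c^{g_1}\cdots d_{i_u}c^{g_u}$ over $0\le u\le m$ and $1\le i_1<\dots<i_u\le n$. Here $g_l=i_{l+1}-i_l-1$, with $i_0=0$ and $i_{u+1}=n+1$. With $\gamma=\log c$, we have $c^g=\sum_{v\le m}g^v\gamma^v/v!$.

Let $\mathbf v=(v_0,\dots,v_u)\in\mathbb N_0^{u+1}$ and $|\mathbf v|=\sum_lv_l$. Define $f_{\mathbf v}(h,h')\in\mathbb H^{\otimes u}$, a scalar if $u=0$, by
$$\langle f_{\mathbf v}(h,h'),z_1\otimes\dots\otimes z_u\rangle=\frac{\langle f,h\gamma^{v_0}z_1\gamma^{v_1}\cdots z_u\gamma^{v_u}(h')^{-1}\rangle}{v_0!\cdots v_u!}.$$
It is continuous in $(h,h')$ and vanishes if $u+|\mathbf v|>m$. We obtain
$$\binom nm\mathcal O_n(f)=\sum_{u+|\mathbf v|\le m}\langle f_{\mathbf v}(h_0,h_n),J_{n,\mathbf v}\rangle,\qquad J_{n,\mathbf v}=\sum_{i_1<\dots<i_u}\prod_{l=0}^ug_l^{v_l}\;d_{i_1}\otimes\dots\otimes d_{i_u}.\tag{3.12}$$
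Call $w=u+2|\mathbf v|$ the *weight* of $\mathbf v$.

*Convergence.* Let $\mathbf B$ be a Brownian motion in $\mathbb H$ with the covariance operator $\Gamma$ of $d_1$. Let $h,h'$ be independent copies of $h_0$, independent of $\mathbf B$. We claim that, jointly in $\mathbf v$ and jointly with $(h_0,h_n)\to(h,h')$,
$$n^{-w/2}J_{n,\mathbf v}\to J_{\mathbf v}:=\int_{0<t_1<\dots<t_u<1}\prod_{l=0}^u(t_{l+1}-t_l)^{v_l}\,d\mathbf B_{t_1}\otimes\dots\otimes d\mathbf B_{t_u}\tag{3.13}$$
in law, where $t_0=0$ and $t_{u+1}=1$. The left side is a linear combination, with convergent coefficients, of the iterated sums
$$n^{-u/2}\sum_{i_1<\dots<i_u}\bigotimes_{l=1}^u(i_l/n)^{a_l}d_{i_l},\qquad a_l\in\mathbb N_0.$$

Suppose first that the $d_i$ lie in a finite-dimensional space. Their normalized partial sum process converges to $\mathbf B$, by the invariance principle for stationary ergodic martingale differences. Stochastic integrals converge jointly with their integrands and integrators when these converge jointly and the integrators are martingales with bounded expected quadratic variation [15, Theorem 2.2]. By induction on $u$, the iterated sums converge jointly with the partial sum process. Their limits are functions of $\mathbf B$. Lemma 3.2, applied to the polygonal partial sum process, therefore lets us adjoin $(h_0,h_n)$.

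In general, let $(V_i)$ be adapted and let $(d_i')$ be stationary martingale differences. Truncation and Doob's inequality give
$$\mathbb P\Big(\max_{l\le n}\Big\|\sum_{i=1}^lV_{i-1}\otimes d_i'\Big\|>\epsilon\sqrt n\Big)\le\mathbb P\Big(\max_{0\le i<n}\|V_i\|>K\Big)+\frac{K^2}{\epsilon^2}\,\mathbb E\|d_1'\|^2.$$
By induction, the maxima of the iterated sums are bounded in probability. They are also small in probability, uniformly in $n$, if one of the $u$ difference sequences is small in $L_2$. We may thus approximate $d_i$ by finite-dimensional projections. The corresponding integrals converge by Itô's isometry. This proves (3.13).

*Constant limits.* The terms of weight $w$ in (3.12), divided by $n^{w/2}$, converge to
$$Z^{[w]}=\sum_{u+2|\mathbf v|=w}\langle f_{\mathbf v}(h,h'),J_{\mathbf v}\rangle.\tag{3.14}$$
Suppose that $Z^{[w]}$ is constant. Given $(h,h')$, integrals of different orders $u$ are orthogonal. Hence those with $u\ge1$ vanish, and the term with $u=0$, if there is one, is constant.

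For fixed $u\ge1$, the monomials in the spacings $t_{l+1}-t_l$ all have degree $(w-u)/2$. By homogeneity they are linearly independent on the simplex. Itô's isometry now gives $(\Gamma^{1/2})^{\otimes u}f_{\mathbf v}(h,h')=0$ a.s. for each $\mathbf v$ of weight $w$.

By independence and continuity, these conclusions hold at every pair of points in the support of $h_0$. In particular they hold a.s. at $(h_0,h_n)$. Each $d_i$ lies a.s. in the closure of the range of $\Gamma^{1/2}$. Therefore the terms of weight $w$ in (3.12) are nonrandom for every $n$.

If every $Z^{[w]}$ is constant, the effective rank is $\infty$. Otherwise it is $2m-w$, where $w$ is the largest weight with $Z^{[w]}$ nonconstant. The only term of weight $2m$ is the constant $n^m\langle f,\gamma^m\rangle/m!$, so $0\le w\le2m-1$. ∎

*Proof of Theorem 2.4.* Let $E_{l,l'}$ be the matrix units of size $m+1$. Attach to the letters $0,\pm1,\dots,\pm m$ the matrices $N(0)=I$ and $N(\pm l)=I\pm E_{l,l+1}$. On these letters put
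$$f(x_1,\dots,x_m)=\prod_{l=1}^m\big(\mathbf 1\{x_l=l\}-\mathbf 1\{x_l=-l\}\big).$$
Then $\binom nm\mathcal O_n(f)$ is the $(1,m+1)$ entry of $N(X_1)\cdots N(X_n)$.

We have $N(-l)=N(l)^{-1}$. For $l\ge2$, the group commutator of $I+xE_{1,l}$ and $I+yE_{l,l+1}$ is $I+xyE_{1,l+1}$. Iterating gives, for each integer $\ell\ge0$ and each sign, a word of length $\kappa\ell$ with product $I\pm\ell^mE_{1,m+1}$, where $\kappa=3\cdot2^{m-1}-2$. This product commutes with all the matrices $N(x)$.

Let $\ell_i$ be i.i.d. with $\mathbb P(\ell_i\ge x)=(x+1)^{-\nu-1}$ for $x\in\mathbb N_0$. Let $\epsilon_i$ be independent fair signs. Say that time $i$ *claims* the interval $[i,i+\kappa\ell_i)$, and that $i$ is *free* if no earlier time claims it. This has probability $\prod_{t\ge1}\mathbb P(\kappa\ell_0\le t)>0$. The intervals claimed by free times are disjoint. On the interval of a free time $i$, write the word with product $I+\epsilon_i\ell_i^mE_{1,m+1}$. Write $0$ elsewhere. This defines a stationary sequence $(X_i)$.

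Repeat the construction with $\ell_i$ replaced by $0$ for $i\le0$. The new sequence is independent of $\mathcal F_0$. It agrees with $(X_i)$ from time $2j$ on, unless some $i\le0$ claims $j$ or some $i\le j$ claims $2j$. Hence
$$\alpha_{2j}\lesssim\sum_{t\ge j}\mathbb P(\kappa\ell_0>t)\lesssim j^{-\nu}.$$

Let $R_i$ be the product of the letters after time $i$ in the word in progress at time $i$, with $R_i=I$ if there are none. Then
$$N(X_1)\cdots N(X_n)R_n=R_0\prod_{1\le i\le n,\ i\text{ free}}(I+\epsilon_i\ell_i^mE_{1,m+1}).$$
Since $(R_i)$ is stationary,
$$\binom nm\mathcal O_n(f)=\sum_{1\le i\le n,\ i\text{ free}}\epsilon_i\ell_i^m+O_{\mathbb P}(1).$$
Whether $i$ is free depends only on earlier variables. So the successive summands are i.i.d. and symmetric, and $\mathbb P(\ell_0^m>y)\sim y^{-(\nu+1)/m}$. By the ergodic theorem, their number is asymptotic to a positive multiple of $n$. The classical theorem on domains of attraction gives the stated limit, and Lévy's maximal inequality takes care of the random number of terms. ∎

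*Proof of Corollary 2.1.* The chain is geometrically mixing. The matrix $MM^{\mathsf T}$ is reducible if and only if some nonconstant $g$ takes equal values on any two states with a common successor. Equivalently, $g(X_0)=g'(X_1)$ a.s. for some function $g'$. In that case $f=g-g'$ satisfies $f(X_1)=g(X_1)-g(X_0)$, which is not a.s. zero because $M$ is irreducible. So $k(f)=1$ and $r(f)=2$.

Suppose that $MM^{\mathsf T}$ is irreducible. Let $H_0$ be the finite-dimensional span of the values of $\xi_0$. Let $z\in H_0$ be orthogonal to $\{a^{(1)}:a\in\mathbb K\}$. By the Markov property, $W_i$ is a function of $X_i$. Lemma 3.3 then gives $\langle z,\xi_1\rangle=g(X_1)-g(X_0)$ for some $g$. Thus $g(X_0)$ is a function of $X_1$, so $g$ is constant and $z=0$. Hence $\{a^{(1)}:a\in\mathbb K\}=H_0$.

Both $\theta$ and $\mathbb K$ lie in $\bigoplus_lH_0^{\otimes l}$, and $\pi_jf=0$ if and only if $f_j\perp H_0^{\otimes j}$. Let $k=k(f)<\infty$. On $\mathbb K$, the limit of $\tau^kF_\tau(a,0)$ is therefore a polynomial whose part of degree $k$ is $\binom mk\langle f_k,(a^{(1)})^{\otimes k}\rangle$. By polarization this part is not identically zero. So $r(f)\le k$, and Theorem 2.2 gives equality. If $k(f)=\infty$, the kernel is constant on the state space and $r(f)=\infty$. ∎
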